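\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\kl}{kl}
\def\cF{\mathcal{F}}
\def\cL{\mathcal{L}}
\def\cP{\mathcal{P}}
\def\cQ{\mathcal{Q}}
\def\R{\mathbb{R}}
\def\op{\mathrm{op}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rk}[thm]{Remark}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{eg}[thm]{Example}

\providecommand{\keywords}[1]{{\small\textbf{\textit{Keywords---}} #1}}

\title{Ordered comparisons in games with generalized complementarities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{abstract}
Quasisupermodularity and the single crossing property only restrict how a player ranks two comparable strategies. We study how many such ordered comparisons it takes to find a Nash equilibrium, when the strategy sets are finite distributive lattices of total height $n$. Already for one player with a quasisupermodular payoff on a Boolean lattice, deterministic algorithms need $2^{\Omega(\sqrt n)}$ of them, and randomized algorithms need $2^{\Omega(n^{1/3})}$. Conversely, $2^{O(n^{3/4}\log^{3/2}n)}$ of them suffice for every game with weakly quasisupermodular payoffs and the single crossing property. In this model, the complexity is therefore strictly between polynomial and exponential.
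\end{abstract}
\keywords{Complementarities, Quasisupermodularity, Nash equilibrium, Query complexity}

\section{Introduction}
Consider a firm that decides which of $n$ practices to adopt. The practices are complements in the ordinal sense if an expansion that is worthwhile remains worthwhile once further practices are in place. To use this assumption, one does not have to measure profits. It is enough to know, for a plan and a larger plan, which one the firm prefers. We call such a piece of information an \emph{ordered comparison}.

Milgrom and Shannon \cite{MS94} build the theory of complementarities on this information alone. Their two hypotheses, \emph{quasisupermodularity} and the \emph{single crossing property}, are implications between ordered comparisons. They retain the main qualitative conclusions of the cardinal theory of supermodular games \cite{Top98}. Weaker hypotheses are studied by LiCalzi and Veinott \cite{LV92}, Agliardi \cite{Agl00} and Yu \cite{Yu24}. In particular, Yu \cite[Thm.~4.11]{Yu24} extends the theorem of Zhou \cite{Zho94}, that the Nash equilibria form a nonempty complete lattice, to \emph{weakly quasisupermodular} payoffs. For these payoffs, the ordered comparisons determine all best responses, and hence all equilibria. We ask how many of them one has to look at.

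The cardinal theory has a very good answer to the analogous question. A supermodular function on the subsets of an $n$-element set can be maximized with polynomially many evaluations \cite{GLS81,Sch00,IFF01}, and the min-max theorem of Edmonds \cite{Edm70} gives a short proof of optimality. These results rely on adding and subtracting payoffs. On the ordinal side, Mei, Zhao and Lu \cite{MZL14} give a procedure that shrinks an interval containing the optima, and Fujishige and Mizutani \cite{FM26} characterize the optima under several ordinal conditions. Optimization by comparisons is studied by Cohen-Addad et al.\ \cite{CA+25} for linear objectives and cuts, and by Fox and Woodruff \cite{FW26} for symmetric submodular functions. These works do not bound the number of ordered comparisons needed for a general quasisupermodular function.

We prove that this number is $2^{n^{\Theta(1)}}$. By Theorem \ref{thm:lower}, maximizing a quasisupermodular function takes $2^{\Omega(\sqrt n)}$ ordered comparisons deterministically, and $2^{\Omega(n^{1/3})}$ with randomization. The first bound holds even for verifying a given maximizer, so ordered comparisons admit no short proofs of optimality like those of Edmonds. By Theorem \ref{thm:upper}, on the other hand, $2^{O(n^{3/4}\log^{3/2}n)}$ ordered comparisons suffice for every weakly quasisupermodular function on a distributive lattice of height $n$. Theorem \ref{thm:games} transfers both statements to Nash equilibria. Among the generalizations of quasisupermodularity listed in \cite[Def.~2.1]{Yu24}, weak quasisupermodularity is the only one that allows a subexponential bound (Example \ref{eg:needle}).

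Two limitations should be stated. The exponents in our bounds do not match. Moreover, the lower bounds of Theorem \ref{thm:lower} concern ordered comparisons only. They say nothing about algorithms that read numerical payoffs or rank incomparable strategies.

Section \ref{sec:ordered} fixes the model and collects the consequences of weak quasisupermodularity that we use. Section \ref{sec:hide} proves the lower bounds. Section \ref{sec:find}, which is independent of it, gives the algorithm. Section \ref{sec:games} treats games.

\subsection*{Notation and conventions}
A subset of a finite poset $V$ is a \emph{down-set} if it contains everything below each of its elements. By Birkhoff's theorem, a finite distributive lattice of height $n$ is the lattice of down-sets of a poset with $n$ elements. Algorithms receive the lattice in this form. We write $[x,y]$ for an interval of a lattice, and $\subset$ allows equality. Entropy $H$, mutual information $I$ and relative entropy are taken with natural logarithms. We write $\kl(s\|t)$ for the relative entropy of the Bernoulli laws with means $s$ and $t$. All implied constants are absolute.

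\section{Ordered comparisons}\label{sec:ordered}
Let $C$ be a chain, $\cL$ be a finite lattice, and $f:\cL\to C$ be a map.
\begin{df}
The map $f$ is called
\begin{enumerate}
\item (\cite[p.162]{MS94}) quasisupermodular, if for any $x,y\in\cL$, the condition $f(x)\ge f(x\wedge y)$ implies $f(x\vee y)\ge f(y)$, and $f(x)>f(x\wedge y)$ implies $f(x\vee y)>f(y)$;
\item (\cite[Def.~2.1]{Yu24}) weakly quasisupermodular, if for any $x,y\in\cL$,
\begin{align}
f(x\wedge y)<f(x)&\implies f(x)\wedge f(y)<f(x\vee y),\label{eq:W1}\\
f(x\vee y)<f(x)&\implies f(x)\wedge f(y)<f(x\wedge y).\label{eq:W2}
\end{align}
\end{enumerate}
\end{df}
The first condition implies the second. Both are preserved when $\cL$ is replaced by the opposite lattice $\cL^{\op}$.

\begin{df}
An \emph{ordered comparison} takes two elements $x<y$ of $\cL$ and returns which of $f(x)<f(y)$, $f(x)=f(y)$ and $f(x)>f(y)$ holds.
\end{df}
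An algorithm may choose each comparison after seeing the earlier answers. A randomized algorithm must be correct with probability at least $2/3$ on every admissible $f$. We count comparisons in the worst case.

Part \ref{it:local} of Lemma \ref{lm:exchange} shows that ordered comparisons determine the maximizers. Similar statements appear in \cite[Sec.~3]{FM26}.
\begin{lm}\label{lm:exchange}
Let $f$ be weakly quasisupermodular and $x,y\in\cL$.
\begin{enumerate}
\item\label{it:shift} If $f(x\wedge y)<f(x)$ and $f(y)\le f(x)$, then $f(y)<f(x\vee y)$.
\item\label{it:absorb} If $f(x\wedge y)<f(y)$, then $f(x)\le f(x\vee y)$.
\item\label{it:back} If $l\le l'\le u$ and $y$ maximizes $f$ on $[l',u]$, then $\max_{[l,u]}f=\max_{[l,y]}f$.
\item\label{it:local} If $f(z)\le f(y)$ for every $z$ comparable with $y$, then $y$ maximizes $f$.
\end{enumerate}
\end{lm}
\begin{proof}
Part \ref{it:shift} is a case of \eqref{eq:W1}. For Part \ref{it:absorb}, assume $f(x\vee y)<f(x)$. By \eqref{eq:W1} with $x$ and $y$ exchanged, $f(x)\wedge f(y)<f(x\vee y)<f(x)$, so $f(x)\wedge f(y)=f(y)$. Then \eqref{eq:W2} gives $f(y)<f(x\wedge y)$, a contradiction.

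For Part \ref{it:back}, assume that $x\in[l,u]$ satisfies $f(x)>\max_{[l,y]}f$. Part \ref{it:shift} gives $f(x\vee y)>f(y)$, although $x\vee y\in[l',u]$. Part \ref{it:local} is the case $[l,u]=\cL$ and $l'=y$.
\end{proof}

The other generalizations in \cite[Def.~2.1]{Yu24} leave no room for a fast algorithm, even one that reads the values of $f$.
\begin{eg}\label{eg:needle}
Let $V$ be a set with $n$ elements and $T\subset V$.
\begin{enumerate}
\item Define $f:2^V\to\R$ by $f(T)=1$ and $f=0$ elsewhere. For $x\neq y$, one has $f(x\wedge y)\wedge f(x\vee y)\ge 0=f(x)\wedge f(y)$. So $f$ is superextremal, hence meet-superextremal and join-superextremal.
\item Define $f:2^V\to\R$ by $f(T)=n+1$ and $f(S)=|S|$ elsewhere. For incomparable $x,y$, one has $f(x\vee y)>f(x)\wedge f(y)$. So $f$ is pseudo-supermodular, hence weakly pseudo-supermodular. It also satisfies \eqref{eq:W1}.
\end{enumerate}
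In both families, for a uniformly random $T$, an algorithm with $r$ evaluations finds the maximizer with probability at most $(r+1)/2^n$.
\end{eg}

\section{Hiding a maximum}\label{sec:hide}
In this section, $V$ is a set with $n$ elements, where $n$ is large.
\begin{thm}\label{thm:lower}
There is a constant $c>0$ with the following properties.
\begin{enumerate}
\item\label{it:det} There is a quasisupermodular $f_0:2^V\to\R$ with unique maximizer $\emptyset$ such that any $2^{c\sqrt n}$ ordered comparisons have the same answers for $f_0$ as for some quasisupermodular function that is not maximized at $\emptyset$. In particular, a deterministic algorithm that maximizes quasisupermodular functions on $2^V$ by ordered comparisons needs more than $2^{c\sqrt n}$ of them.
\item\label{it:rand} A randomized algorithm for the same task needs more than $2^{cn^{1/3}}$ ordered comparisons.
\end{enumerate}
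\end{thm}
We hide a random set $T$ behind a function of the cardinality, as is customary in submodular optimization \cite{FMV11,SF11}. The reference function has two slopes, one of them $b$ times steeper than the other. Ordered comparisons then locate a set on the gentle slope only up to $b$ steps. This leaves enough freedom to add a third peak at $T$.

Lemma \ref{lm:three} is an ordinal counterpart of the fact that the minimum of two submodular functions with a monotone difference is submodular \cite{Lov83}. Here the two outer functions need not be submodular. A function is \emph{modular} if it has the form $S\mapsto c_0+\sum_{e\in S}c_e$. We use twice the following elementary fact about real numbers:
\begin{equation}\label{eq:sign}
\text{if }s<s'\text{ and }t>t'\text{, then }(s'\wedge t')-(s\wedge t)\text{ has the sign of }t'-s.
\end{equation}
\begin{lm}\label{lm:three}
Let $\alpha,\beta,\gamma:2^V\to\R$. Assume that $\alpha$ is strictly increasing, $\beta$ is strictly decreasing, $\gamma$ is modular, and that $\alpha-\gamma$ and $\gamma-\beta$ are increasing. Then $-(\alpha\wedge\beta\wedge\gamma)$ is quasisupermodular.
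\end{lm}
\begin{proof}
Put $g=\alpha\wedge\beta\wedge\gamma$. Let $D\neq\emptyset$, and let $S$ be disjoint from $D$. Apply \eqref{eq:sign} with $s=(\alpha\wedge\gamma)(S)$, $s'=\alpha(S\cup D)$, $t=\beta(S)$ and $t'=(\beta\wedge\gamma)(S\cup D)$. It shows that $g(S\cup D)-g(S)$ has the sign of
\[t'-s=\big((\beta-\gamma)(S\cup D)\wedge0\big)-\big((\alpha-\gamma)(S)\wedge0\big)+\gamma(D)-\gamma(\emptyset).\]
This is a decreasing function of $S$. For $x\not\subset y$, take $D=x\setminus y$ and compare $S=x\cap y$ with $S=y$. For $x\subset y$, there is nothing to prove.
\end{proof}

Fix an integer $b\ge3$. For $S,T\subset V$, put
\begin{gather*}
\beta(S)=b\,|V\setminus S|+\tfrac12,\qquad f_0(S)=-\big(|S|\wedge\beta(S)\big),\\
\gamma_T(S)=b\,|T\setminus S|+\tfrac32|S\setminus T|-1.
\end{gather*}
By Lemma \ref{lm:three} with $\gamma=\beta$, the function $f_0$ is quasisupermodular. Its unique maximizer is $\emptyset$.

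\begin{lm}\label{lm:plant}
Let $T\subset V$, and let $\cQ\subset2^V$ contain $\emptyset$. Assume that for any $P\subset S$ in $\cQ$,
\begin{gather}
|(S\setminus P)\setminus T|\le\tfrac23\max\{|S\setminus P|,\,b-1\},\label{eq:mixed}\\
\gamma_T(S)>\min\{|S|,\,b\,|V\setminus S|\}+b.\label{eq:far}
\end{gather}
Then there is a quasisupermodular $f:2^V\to\R$ with unique maximizer $T$ that answers every ordered comparison between members of $\cQ$ as $f_0$ does. Moreover, $T\notin\cQ$.
\end{lm}
\begin{proof}
Put $a(\emptyset)=0$ and $a(P)=b(\lceil|P|/b\rceil-1)+1$ for $P\neq\emptyset$. For every $S\subset V$, define
\[\alpha(S)=\frac{|S|}{4n}+\max_{P\in\cQ,\,P\subset S}\Big(a(P)+\tfrac32|(S\setminus P)\setminus T|\Big).\]
Then $\alpha$ is strictly increasing, and adding an element outside $T$ raises it by at least $3/2$. Thus $\alpha-\gamma_T$ is increasing. So is $\gamma_T-\beta$. By Lemma \ref{lm:three}, $f=-(\alpha\wedge\beta\wedge\gamma_T)$ is quasisupermodular. One has $f(T)=1$ and $f\le0$ elsewhere. As $\gamma_T(T)=-1$, the set $T$ violates \eqref{eq:far}, so $T\notin\cQ$.

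Let $S\in\cQ$ and $j=\lceil|S|/b\rceil$. We claim that
\begin{equation}\label{eq:band}
(j-1)b+1\le\alpha(S)\le jb+\tfrac14.
\end{equation}
This is clear for $S=\emptyset$. Otherwise, the choice $P=S$ gives the lower bound. For every $P\subset S$, one has $a(P)\le|P|$ and $a(P)\le(j-1)b+1$. Hence $jb-a(P)\ge\max\{|S\setminus P|,b-1\}$, and \eqref{eq:mixed} gives the upper bound.

By \eqref{eq:band}, one has $\alpha(S)\le|S|+b$. So \eqref{eq:far} shows that $f=-(\alpha\wedge\beta)$ on $\cQ$. Let $S\subsetneq S'$ be in $\cQ$. By \eqref{eq:sign}, the answer for $f$ is determined by the sign of $\beta(S')-\alpha(S)$, and the answer for $f_0$ is determined in the same way by the sign of $\beta(S')-|S|$. Both $\alpha(S)$ and $|S|$ lie in the range \eqref{eq:band}, which contains no value of $\beta$. So the signs agree.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $T$ be a uniformly random subset of $V$. We take $b$ with $16(b+1)\le n$, and use Hoeffding's inequality \cite{Hoe63} three times.

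Fix $S\subset V$ and put $\Lambda=|S|+b\,|V\setminus S|\ge n$. The variable $\gamma_T(S)+1$ has mean
\[\tfrac12b\,|V\setminus S|+\tfrac34|S|\ge\min\{|S|,\,b\,|V\setminus S|\}+\Lambda/8.\]
It is a sum of independent terms whose squared ranges add up to at most $b\Lambda$. If \eqref{eq:far} fails, it is below its mean by at least $\Lambda/8-b-1\ge\Lambda/16$. Therefore
\begin{equation}\label{eq:pfar}
\Pr(S\text{ violates }\eqref{eq:far})\le\exp(-n/(128b)).
\end{equation}

\ref{it:det}. Take $b=\lceil\sqrt n\rceil$. Let $\cQ$ consist of $\emptyset$ and the sets occurring in the given comparisons. Let $P\subsetneq S$, and let $\Delta$ be the maximum in \eqref{eq:mixed}. A violation of \eqref{eq:mixed} is a deviation of more than $\Delta/6$ in a sum of at most $\Delta$ fair bits. So it has probability at most $\exp(-(b-1)/18)$. For small $c$, a union bound over all pairs in $\cQ$, together with \eqref{eq:pfar}, gives a set $T$ to which Lemma \ref{lm:plant} applies. As $T\notin\cQ$, one has $T\ne\emptyset$. For the statement on algorithms, take the comparisons made on the input $f_0$.

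\ref{it:rand}. Take $b=\lceil n^{2/3}\rceil$. Let $\cQ_T$ be the family of all $S$ satisfying \eqref{eq:far} and
\[\big|\,|S\setminus T|-|S|/2\,\big|\le(b-1)/12.\]
Any $P\subset S$ in $\cQ_T$ satisfy $|(S\setminus P)\setminus T|\le|S\setminus P|/2+(b-1)/6$, hence \eqref{eq:mixed}. If $\emptyset\in\cQ_T$, let $f_T$ be given by Lemma \ref{lm:plant}. Otherwise, let $f_T=f_0$. For each fixed $S$,
\[\Pr(S\notin\cQ_T)\le\exp\Big(-\frac n{128b}\Big)+2\exp\Big(-\frac{(b-1)^2}{72n}\Big)=\exp(-\Omega(n^{1/3})).\]
Consider an algorithm with at most $2^{cn^{1/3}}$ comparisons. Fix its random choices and run it on $f_0$. For small $c$, with probability at least $1/2$ over $T$, the family $\cQ_T$ contains $\emptyset$, every compared set and the output. In this event, the run on $f_T$ is the same, and its output is not $T$. By averaging, there is a $T$ such that the algorithm fails on $f_T$ with probability at least $1/2$.
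\end{proof}

\begin{rk}
The function $\alpha$ ranks two incomparable sets of similar size in a way that depends on $T$. This is where the proof needs the comparisons to be ordered.
\end{rk}

\section{Finding a maximum}\label{sec:find}
In this section, $\cL$ is the lattice of down-sets of a poset $V$ with $n$ elements, and $f:\cL\to C$ is weakly quasisupermodular. The word ``dual'' refers to passing to $V^{\op}$ and taking complements.
\begin{thm}\label{thm:upper}
A deterministic algorithm finds a maximizer of $f$ with $2^{O(n^{3/4}\log^{3/2}n)}$ ordered comparisons. With another choice of parameters, its total running time is $2^{O(n^{4/5}\log^{6/5}n)}$.
\end{thm}
The plan is as follows. We inspect the sets near the two ends of $\cL$. Suppose that an unknown set beats all of them. We construct a limited number of descending sequences of intervals, such that along one of them every interval contains a set that beats its members near the ends. The last intervals are solved recursively. Lemma \ref{lm:exchange} \ref{it:back} then carries the solution back up to $\cL$. The main difficulty is to fix many coordinates of the unknown set while branching far less than exhaustive search does.

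\subsection*{Cells}
Fix an integer $k\ge1$ and put
\[\ell=2^k,\qquad d=k\ell^3,\qquad w=100d\ell,\qquad m=4kw.\]
Assume $m\le n$, and fix $\Pi\subset V$ with $|\Pi|=m$. A set $Y\in\cL$ is \emph{low} if $|Y|\le4d$, \emph{high} if $|V\setminus Y|\le4d$, and \emph{extreme} if $|Y|\le2d$ or $|V\setminus Y|\le2d$.

The algorithm first makes all $n^{O(d)}$ ordered comparisons among the sets that are low or high. It fixes an integer-valued function $g$ on these sets that gives the same answers. The objects that it constructs below depend only on $g$. Choices are made by a fixed rule.

\begin{df}
A \emph{cell} is an interval $[L,U]$ of $\cL$ or the empty set. Its height is $|U\setminus L|$ (resp. $-\infty$). It is \emph{small} if its height is at most $n-d$, and \emph{large} otherwise. Let $\sigma=[L,U]$.
\begin{enumerate}
\item A \emph{witness} of $\sigma$ is a set $X\in\sigma$ with $f(X)>f(Y)$ for every extreme $Y\in\sigma$. A cell with a witness is \emph{live}.
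\item For $T\subset\Pi$, a witness is a \emph{$T$-witness} if it agrees with $T$ on $\Pi\cap(U\setminus L)$.
\item A \emph{descent} is a sequence $\sigma_0\supset\dots\supset\sigma_r$ of live cells in which consecutive cells have the same least element or the same largest element.
\end{enumerate}
\end{df}
For $A,B\subset V$, let $\sigma(A,B)$ be the cell $\{X\in\sigma\mid A\subset X,\ X\cap B=\emptyset\}$. When it is nonempty, its least element does not depend on $B$, and its largest element does not depend on $A$. A witness of a cell is a witness of every subcell containing it.

Until the end of Lemma \ref{lm:move}, fix a large cell $\sigma=[L,U]$, and put $W=\Pi\cap(U\setminus L)$. Then $|L|<d$, $|V\setminus U|<d$ and $|W|>m-d$.

For $A\subset W$ such that $\sigma(A,\emptyset)$ has a low member, let $Y_A$ be minimal under inclusion among the maximizers of $g$ over its low members. Dually, let $Y^B$ be maximal among the maximizers of $g$ over the high members of $\sigma(\emptyset,B)$. Put $\varphi(A)=f(Y_A)$ and $\psi(B)=f(Y^B)$.
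\begin{lm}\label{lm:ends}
The following statements and their duals hold whenever the sets in them are defined.
\begin{enumerate}
\item\label{it:e1} For every $X\in\sigma(A,\emptyset)$, one has $f(X\cup Y_A)\ge f(X)$.
\item\label{it:e2} If $|Y_A|\le2d$, then $f(S)\le\varphi(A)$ for every $S\in\sigma(A,\emptyset)$ with $|S|\le2d$.
\item\label{it:e3} If $A\subset Y^B$ and $Y_A\cap B=\emptyset$, then $Y_A\subset Y^B$.
\end{enumerate}
\end{lm}
\begin{proof}
As $f$ and $g$ agree on ordered comparisons, every proper subset of $Y_A$ in $\sigma(A,\emptyset)$ has a strictly smaller value of $f$, and no low superset of $Y_A$ in $\sigma$ has a larger one. Part \ref{it:e1} follows from Lemma \ref{lm:exchange} \ref{it:absorb}. In Part \ref{it:e2}, if $f(S)>\varphi(A)$, then Lemma \ref{lm:exchange} \ref{it:shift} gives $f(S\cup Y_A)>\varphi(A)$, although $S\cup Y_A$ is low. In Part \ref{it:e3}, the set $Y^B\cup Y_A$ lies in $\sigma(\emptyset,B)$ and has value at least $\psi(B)$ by Part \ref{it:e1}. So it is not a proper superset of $Y^B$.
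\end{proof}

\subsection*{Blocks}
If $Y_A$ is defined, then so is $Y_{A'}$ for every $A'\subset A$, and we put
\[K(A)=\bigcup_{A'\subset A}(Y_{A'}\setminus L)\supset A.\]
Call $A$ \emph{light} if $Y_A$ is defined and $|K(A)|\le\ell$. Subsets of light sets are light, and Lemma \ref{lm:ends} \ref{it:e2} applies to light sets.

A \emph{trigger} of a light set $A$ is an element $e\in W$ such that $A\cup\{e\}$ is not light. We attach to it a set $G_e$, which also depends on $A$. If $Y_{A\cup\{e\}}$ is undefined, let $G_e=\emptyset$. Otherwise, let $G_e$ be a union of some of the sets $Y_{A'}\setminus L$ with $A'\subset A\cup\{e\}$, such that $\ell<|G_e|\le5d$. In both cases,
\begin{equation}\label{eq:trigger}
|X\setminus L|>\ell\quad\text{for every }X\in\sigma\text{ containing }A\cup\{e\}\cup G_e.
\end{equation}
Dually, one defines $K'(B)=\bigcup_{B'\subset B}(U\setminus Y^{B'})$, \emph{colight} sets and their triggers.

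\begin{df}
A \emph{block} is a pair $(A^*,B^*)$ of subsets of $W$ such that
\begin{enumerate}
\item $A^*$ is light, $K(A^*)\cap B^*=\emptyset$, and $A^*$ has at least $\ell$ triggers $e$ with $G_e\cap B^*=\emptyset$;
\item the dual conditions hold, with $A^*$ and $B^*$ exchanged.
\end{enumerate}
\end{df}
Fix a block. By Lemma \ref{lm:ends} \ref{it:e3}, for $A\subset A^*$ and $B\subset B^*$, the order between $\varphi(A)$ and $\psi(B)$ can be read from $g$. We assume $\varphi(A^*)\ge\psi(B^*)$. In the opposite case, everything attached to the block is dualized. Choose a minimal $B_1\subset B^*$ with $\varphi(A^*)\ge\psi(B_1)$. If $B_1\neq\emptyset$, choose $v\in B_1$ and put $B_0=B_1\setminus\{v\}$, so that $\varphi(A^*)<\psi(B_0)$. Otherwise, put $B_0=\emptyset$.

\begin{df}
Let $T\subset\Pi$. For $A\subset A'\subset A^*$ and $B\subset B'\subset B^*$, the passage from $(A,B)$ to $(A',B')$ is
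\begin{enumerate}
\item an \emph{up step} if $(B'\setminus B)\cap T=\emptyset$ and $\varphi(A')\ge\psi(B')$;
\item a \emph{down step} if $A'\setminus A\subset T$ and $\varphi(A')\le\psi(B')$.
\end{enumerate}
A pair is \emph{$T$-reachable} if it is obtained from $(\emptyset,\emptyset)$ by such steps. The set $T$ \emph{crosses} the block if $(A^*,B_0)$ or $(A^*,B_1)$ is $T$-reachable.
\end{df}
An up step may force elements outside $T$ into the witness. Lemma \ref{lm:reach} shows that the witness survives this.
\begin{lm}\label{lm:reach}
Let $X$ be a $T$-witness of $\sigma$, and let $(A,B)$ be $T$-reachable. Then $\sigma(A,B)$ has a witness $X_1$ with
\[X\setminus K'(B)\subset X_1\subset X\cup K(A).\]
There is a descent from $\sigma$ to $\sigma(A,B)$ through cells $\sigma(A',B')$ with $A'\subset A^*$ and $B'\subset B^*$.
\end{lm}
\begin{proof}
The sets $Y_A$ and $Y^B$ are extreme members of $\sigma(A,B)$. So by Lemma \ref{lm:ends} \ref{it:e2}, a member of $\sigma(A,B)$ is a witness if and only if its value exceeds $\varphi(A)\vee\psi(B)$.

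We use induction on the number of steps. By duality, it suffices to consider an up step from $(A,B)$ to $(A',B')$. The set $B'\setminus B$ misses $X$ and $K(A)$, so $X_1\in\sigma(A,B')$. By Lemma \ref{lm:ends} \ref{it:e2}, both $X_1\cap Y_{A'}$ and $Y_{A'}$ have value at most $\varphi(A)<f(X_1)$. Lemma \ref{lm:exchange} \ref{it:shift} gives
\[f(X_1\cup Y_{A'})>\varphi(A')\ge\psi(B').\]
As $Y_{A'}$ misses $B^*$, the set $X_1\cup Y_{A'}$ is a witness of $\sigma(A',B')$. It satisfies the required inclusions. The descent continues with $\sigma(A,B')\supset\sigma(A',B')$.
\end{proof}

The probability in Lemma \ref{lm:cross} does not depend on the size of the block. This is the source of the saving over exhaustive search.
\begin{lm}\label{lm:cross}
Let $0<q<1$. Let $T$ be a random set that contains the elements of $A^*\cup B^*$ independently, those of $A^*$ with probability at least $q$, and those of $B^*$ with probability at most $q$. Then $T$ crosses the block with probability at least $q(1-q)/4$.
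\end{lm}
\begin{proof}
If $B_1\cap T=\emptyset$, then one up step reaches $(A^*,B_1)$. This settles the case $|B_1|\le1$. Otherwise, put $Z=A^*\cup B_0$, and identify $S\subset Z$ with the pair $(S\cap A^*,S\cap B_0)$. Let $\cP$ be the family of nonempty $S\subset Z$ with $\varphi(S\cap A^*)\le\psi(S\cap B_0)$. Then $Z\in\cP$.

Couple $T$ with a random set $R\subset Z$ that contains each element independently with probability $q$, in such a way that $R\cap A^*\subset T$, $T\cap B_0\subset R$, and $R$ is independent of the event $v\in T$. Adding elements of $R$ is a down step if the result is in $\cP$. Adding elements of $Z\setminus R$ is an up step if the result is nonempty and not in $\cP$.

Consider the events of Lemma \ref{lm:circle} below. If $E_1$ holds and $v\notin T$, then $S$, $S\cup R$ and $(A^*,B_1)$ are reached in turn. If $E_2$ holds, then $S$, $S\cup(Z\setminus R)$ and $(A^*,B_0)$ are reached in turn. As $\Pr(v\notin T)\ge1-q$, the result follows.
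\end{proof}

The proof of Lemma \ref{lm:circle} combines arcs on a circle, in the spirit of Katona \cite{Kat72}, with the tensorization of maximal correlation \cite{Wit75}.
\begin{lm}\label{lm:circle}
Let $Z$ be a finite set and $\cP\subset2^Z$, with $\emptyset\notin\cP$ and $Z\in\cP$. Let $R\subset Z$ contain each element independently with probability $q\in(0,1)$. Consider the events
\begin{align*}
E_1:&\quad\text{some }S\subset Z\setminus R\text{ satisfies }S\notin\cP\text{ and }S\cup R\in\cP;\\
E_2:&\quad\text{some }S\subset R\text{ satisfies }S\in\cP\text{ and }S\cup(Z\setminus R)\notin\cP.
\end{align*}
Then $\Pr(E_1)\ge q/4$ or $\Pr(E_2)\ge(1-q)/4$.
\end{lm}
\begin{proof}
Both probabilities are polynomials in $q$, so we may assume that $q$ is rational. Let $(\xi_e)_{e\in Z}$ be independent and uniform on $(0,1]$, and put $Z_x=\{e\mid\xi_e\le x\}$. Start from $0$ and repeatedly add $q$, subtracting $1$ whenever the result exceeds $1$. This sequence reaches $1$. As $Z_0\notin\cP$ and $Z_1\in\cP$, it has a term $x$, followed by a term $y$, such that the events $Z_x\notin\cP$ and $Z_y\in\cP$ both have probability at least $1/2$.

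We claim that they hold together with probability at least $|x-y|/4$. If $x$ or $y$ is in $\{0,1\}$, then one of them is certain. Otherwise, put $s=x\wedge y$ and $t=x\vee y$. The indicators of $\xi_e\le s$ and $\xi_e\le t$ have correlation
\[\varrho=\sqrt{\frac st\cdot\frac{1-t}{1-s}}\le1-(t-s).\]
Expand the indicators of the two events in the orthonormal bases formed by products of standardized coordinate indicators. Products over different index sets are uncorrelated, and the two products over the same set of size $j$ have correlation $\varrho^j$. By the Cauchy--Schwarz inequality, the covariance of the two events is at least $-\varrho/4$. So they hold together with probability at least $(1-\varrho)/4$. The claim is proved.

If $y=x+q$, then $R=Z_y\setminus Z_x$ has the required law, and the two events give $E_1$ with $S=Z_x$. If $y=x+q-1$, then $R=Z\setminus(Z_x\setminus Z_y)$ has the required law, and they give $E_2$ with $S=Z_y$.
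\end{proof}

\subsection*{Moves}
\begin{df}
A \emph{move} from $\sigma$ leads to a cell $\tau=\sigma(I,J)$ and \emph{accepts} certain sets $T\subset\Pi$. There are three kinds.
\begin{enumerate}
\item If $\emptyset$ is not light, then the \emph{forced move} has $I=K(\emptyset)$ and $J=\emptyset$, and accepts every $T$. There is a dual move if $\emptyset$ is not colight.
\item For disjoint $I,J\subset W$ with $|I\cup J|=\ell$, the \emph{guess} accepts $T$ if $I\subset T$ and $J\cap T=\emptyset$.
\item Given a block, fix a set $E$ of $\ell$ triggers $e$ of $A^*$ with $G_e\cap B^*=\emptyset$. For $B\in\{B_0,B_1\}$, there are $\ell+1$ \emph{block moves}. Each accepts $T$ if $(A^*,B)$ is $T$-reachable and the set $T'=(T\setminus K'(B))\cup K(A^*)$ satisfies one further condition.
\begin{itemize}
\item One move requires $T'\cap E=\emptyset$. It has $I=K(A^*)$ and $J=(K'(B)\cup E)\setminus I$.
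\item For each $e\in E$, one move requires $e\in T'$. It has $I=K(A^*)\cup\{e\}\cup G_e$ and $J=K'(B)\setminus I$.
\end{itemize}
\end{enumerate}
\end{df}
A block has at most $4\ell$ moves, and every $T$ that crosses it is accepted by one of them.

\begin{lm}\label{lm:move}
Every move lowers the height by at least $\ell$. For every move, one can list $2^{O(\ell)}$ cells with the following property. If the move accepts $T$ and $\sigma$ has a $T$-witness, then $\tau$ has a $T$-witness, and the list contains a descent from $\sigma$ to $\tau$.
\end{lm}
\begin{proof}
The first statement follows from \eqref{eq:trigger} for the last type of move. For the others, $I\cup J$ has at least $\ell$ elements of $U\setminus L$.

Let $X$ be a $T$-witness of $\sigma$. For a forced move, $X\cup Y_\emptyset$ is a $T$-witness of $\tau$ by Lemma \ref{lm:ends} \ref{it:e1}. For a guess, $X$ itself is one. In both cases, $\sigma\supset\sigma(I,\emptyset)\supset\tau$ is a descent.

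For a block move, take the witness $X_1$ of $\sigma(A^*,B)$ given by Lemma \ref{lm:reach}. Intersect it successively with all $Y^{B'}$ for $B'\subset B$. Then unite it successively with all $Y_{A'}$ for $A'\subset A^*$. By the definition of a block, the set stays in $\sigma(A^*,B)$. By Lemma \ref{lm:ends} \ref{it:e1}, its value never decreases. The result is
\[X_2=(X\setminus K'(B))\cup K(A^*),\]
which agrees with $T'$ on $W$. If the move requires $e\in T'$, then $X_2$ contains $A^*\cup\{e\}$, and we replace it by $X_2\cup G_e$. By Lemma \ref{lm:ends} \ref{it:e1} and the choice of $E$, this is still a witness of $\sigma(A^*,B)$.

In either case, the witness lies in $\tau$ and agrees with $X$ outside $I\cup J$. It contains $I$ and misses $B$, so $B\subset J$. Hence it is a $T$-witness of $\tau$, and the descent of Lemma \ref{lm:reach} continues with $\sigma(I,B)\supset\tau$. As $|A^*|,|B^*|\le\ell$, at most $4^\ell+2$ cells can occur.
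\end{proof}

\subsection*{Paths}
A \emph{path} is a sequence of moves starting at the cell $\cL$, each made from the large cell to which the previous one leads. It accepts $T$ if all its moves do. By Lemma \ref{lm:move}, a path $\pi$ has length $|\pi|\le d/\ell=k\ell^2$.

Lemma \ref{lm:cross} needs independent coordinates, whereas we must handle every $T$. We bridge this gap by a form of correlation rounding, an idea that goes back to \cite{Mon08,RT12}. Inequality \eqref{eq:entropic} below is of the type called entropic independence in \cite{AJK+22}.
\begin{lm}\label{lm:cover}
For every nonempty family $\cF\subset2^\Pi$, some path ending in a small cell accepts at least $2^{-O(k^2\ell^2)}|\cF|$ members of $\cF$.
\end{lm}
\begin{proof}
Put $\lambda=16/\ell^2$ and $\Gamma=256\ell^2$. For $p\in[0,1]^\Pi$ and $T\subset\Pi$, let
\[\omega_p(T)=\prod_{e\in T}p_e^\lambda\prod_{e\in\Pi\setminus T}(1-p_e)^\lambda\le1.\]
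Let $\cF_\pi$ be the set of members of $\cF$ accepted by $\pi$. Choose a pair $(\pi,p)$ maximizing $\Gamma^{|\pi|}\sum_{T\in\cF_\pi}\omega_p(T)$. Comparison with the empty path and $p\equiv1/2$ gives
\[|\cF_\pi|\ge\Gamma^{-k\ell^2}2^{-\lambda m}|\cF|=2^{-O(k^2\ell^2)}|\cF|.\]
It remains to show that $\pi$ ends in a small cell. Assume that it ends in a large cell $\sigma$, and use the notation attached to $\sigma$ above. Let $\mu$ be the probability measure on $\cF_\pi$ proportional to $\omega_p$. We find a move from $\sigma$ that accepts $T\sim\mu$ with probability more than $1/\Gamma$. This contradicts the choice of $\pi$.

\emph{Step 1: the measure $\mu$.} Let $D$ be an event with $\mu(D)>0$, and put $p'_e=\mu(e\in T\mid D)$. By the choice of $p$ and Jensen's inequality,
\[1\ge\mathbb E_\mu\frac{\omega_{p'}}{\omega_p}\ge\mu(D)\exp\mathbb E_\mu\Big[\ln\frac{\omega_{p'}}{\omega_p}\,\Big|\,D\Big]=\mu(D)\exp\Big(\lambda\sum_{e\in\Pi}\kl(p'_e\|p_e)\Big).\]
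When $D$ is certain, this shows that $p_e=\mu(e\in T)$. Now let $S\subset\Pi$. Take logarithms and average over the events that specify $T\cap S$. Writing $T_e$ for the indicator of $e\in T$, one gets
\begin{equation}\label{eq:entropic}
\lambda\sum_{e\in\Pi}I(T_e;T\cap S)\le H(T\cap S).
\end{equation}

\emph{Step 2: easy cases.} We may assume that $\emptyset$ is light and colight, since a forced move accepts everything. If $\ell$ elements $e\in W$ satisfy $p_e\wedge(1-p_e)\le1/(2\ell)$, then a guess accepts with probability at least $1/2$. So we may assume that at least $m/2$ elements of $W$ satisfy $p_e\wedge(1-p_e)>1/(2\ell)$.

Divide them into $k$ dyadic classes. We obtain $\theta\in[1/(2\ell),1/4]$ and $2w$ elements with $\theta<p_e\wedge(1-p_e)\le2\theta$. Each of them has
\[H(T_e)\le2\theta(1+\ln\ell)\le4k\theta.\]
Split them into a set $W_1$ of $w$ elements with the largest $p_e$ and the set $W_0$ of the other $w$. Put $q=\min_{e\in W_1}p_e$. Then $q(1-q)\ge\theta/2$.

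\emph{Step 3: a random block.} Draw $e_1,\dots,e_\ell$ from $W_1$ and $e_{\ell+1},\dots,e_{2\ell}$ from $W_0$, uniformly and independently. Let $A^*$ be the shortest initial segment of the first sequence that is light and has at least $2\ell$ triggers. Define $B^*$ dually from the second sequence. Consider the following events.
\begin{itemize}
\item The first sequence has a repetition. This has probability at most $\ell^2/(2w)$.
\item A light initial segment with fewer than $2\ell$ triggers is followed by one of its triggers. This has probability at most $2\ell^2/w$.
\end{itemize}
Outside these events $A^*$ exists, because a light set with $\ell$ elements has every other element of $W$ as a trigger. Fix $2\ell$ triggers of $A^*$.
\begin{itemize}
\item The second sequence meets $K(A^*)$. This has probability at most $\ell^2/w$.
\item The second sequence meets $G_e$ for more than $\ell$ of the fixed triggers. It meets each $G_e$ with probability at most $5d\ell/w$. By Markov's inequality, this event has probability at most $10d\ell/w$.
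\end{itemize}
As $d\ge4\ell$, these events and their duals have total probability at most $22d\ell/w<1/4$. Outside them, $(A^*,B^*)$ is a block.

\emph{Step 4: near independence.} Put $\kappa=\sum_{i=1}^{2\ell}I(T_{e_i};T\cap\{e_1,\dots,e_{i-1}\})$. By \eqref{eq:entropic}, its expectation over the two sequences is at most
\[\sum_{i=1}^{2\ell}\frac{(i-1)\,4k\theta}{\lambda w}\le\frac{8k\ell^2\theta}{1600k\ell^2}=\frac\theta{200}.\]
So we can fix sequences that avoid the events of Step 3 and satisfy $\kappa\le\theta/100$. The number $\kappa$ is the relative entropy of the law of $(T_{e_i})_i$ with respect to the product of its marginals.

Let $s$ (resp. $t$) be the probability of crossing the block under $\mu$ (resp. under this product). By Lemma \ref{lm:cross}, $t\ge\theta/8$. If $s\le t/2$, then the data processing inequality gives
\[\kappa\ge\kl(s\|t)\ge\frac{(t-s)^2}{2t}\ge\frac t8\ge\frac\theta{64},\]
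which is false. Hence $s>\theta/16\ge1/(32\ell)$. One of the at most $4\ell$ block moves therefore accepts with probability more than $1/(128\ell^2)>1/\Gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
To \emph{solve} a cell is to find a maximizer of $f$ on it. An interval $[L,U]$ is isomorphic to the lattice of down-sets of $U\setminus L$, so small cells can be solved by recursion.

Starting with $\cF=2^\Pi$, repeatedly choose a path ending in a small cell that accepts as many members of $\cF$ as possible, and delete these members. By Lemma \ref{lm:cover}, after $2^{O(k^2\ell^2)}$ rounds every $T\subset\Pi$ is accepted by a chosen path. Let $\Sigma$ be the union of the lists of Lemma \ref{lm:move} over all moves of these paths. Then $|\Sigma|\le2^{O(k^2\ell^2)}$.

Solve the nonempty small cells of $\Sigma$ recursively. Then repeat the following as long as possible. Take a solved cell $\tau\in\Sigma$ whose computed maximizer $M$ is not extreme, and an unsolved cell $[L,U]\supset\tau$ in $\Sigma$ that shares its largest (resp. least) element. By Lemma \ref{lm:exchange} \ref{it:back} (resp. its dual), one solves $[L,U]$ by solving $[L,M]$ (resp. $[M,U]$). As $M$ is not extreme, this is one recursive call on a small cell.

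Suppose that $\cL$ has a witness $X$. Some chosen path accepts $X\cap\Pi$. By Lemma \ref{lm:move}, $\Sigma$ contains a descent from $\cL$ to a small cell. A live cell has no extreme maximizer. So all cells of this descent get solved, including $\cL$.

Thus, if $\cL$ remains unsolved, then some maximizer of $f$ is extreme. In this case, consider $Y_\emptyset$ and $Y^\emptyset$ for the cell $\cL$. By Lemma \ref{lm:ends}, $[Y_\emptyset,Y^\emptyset]$ is an interval containing a maximizer. If it is small, solve it recursively. Otherwise, by Lemma \ref{lm:ends} \ref{it:e2}, the better of its two ends is a maximizer.

Let $Q(n)$ be the number of comparisons used on lattices of height at most $n$. A lattice of height $n$ costs at most
\[n^{O(d)}+2^{O(k^2\ell^2)}Q(n-d)\]
comparisons. In each call, take the largest $k$ with $m=400k^2\ell^4\le n$. For bounded $n$, use Lemma \ref{lm:exchange} \ref{it:local}. Then $k=\Theta(\log n)$ and $\ell=\Theta(n^{1/4}\log^{-1/2}n)$. Put $F(n)=n^{3/4}\log^{3/2}n$. One has $d\log n=O(F(n))$ and
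\[k^2\ell^2=dk/\ell=O\big(F(n)-F(n-d)\big).\]
By induction, $Q(n)\le2^{O(F(n))}$.

For the running time, use the same $k$ in all calls, with $k\ell^5=\Theta(n)$ for the original $n$. Treat lattices of height less than $m$ exhaustively, by Lemma \ref{lm:exchange} \ref{it:local}. The function $g$ is obtained by merging tied sets and sorting topologically. There are $m^{O(\ell)}$ moves from each cell, hence $m^{O(d)}$ paths. So a call takes time $2^{O(m)}n^{O(d)}=2^{O(m)}$, apart from its recursive calls. The depth of the recursion is at most $n/d$. The total time is $2^{O(nk/\ell+k^2\ell^4)}=2^{O(n^{4/5}\log^{6/5}n)}$.
\end{proof}

\section{Computation of Nash equilibria}\label{sec:games}
\subsection*{Model}
Consider a normal form game $(N,\{S_i\},\{C_i\},\{u_i\})$ with finitely many players. Player $i$ has a finite distributive lattice $S_i$ of strategies and a payoff function $u_i:S\to C_i$, where $S=\prod_jS_j$ and $C_i$ is a chain. Let $n$ be the sum of the heights of the $S_i$. The best responses of player $i$ form the set $R_i(s_{-i})=\argmax_{S_i}u_i(\cdot,s_{-i})$. A joint strategy $s$ is a (pure) Nash equilibrium if $s_i\in R_i(s_{-i})$ for every $i$. An ordered comparison for the game is an ordered comparison for one of the maps $u_i(\cdot,s_{-i})$.

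\begin{df}[{\cite[p.160]{MS94}}]
The payoff $u_i$ has the \emph{single crossing property} if for any $x<x'$ in $S_i$ and $t<t'$ in $S_{-i}$, the condition $u_i(x,t)\le u_i(x',t)$ implies $u_i(x,t')\le u_i(x',t')$, and the same holds with strict inequalities.
\end{df}

\subsection*{Complexity}
The games in Theorem \ref{thm:games} are those of \cite[Thm.~4.11]{Yu24} with finitely many players and finite distributive strategy lattices.
\begin{thm}\label{thm:games}
Consider the games as above in which, for every $i\in N$,
\begin{enumerate}
\item the map $u_i(\cdot,s_{-i})$ is weakly quasisupermodular for every $s_{-i}\in S_{-i}$;
\item the payoff $u_i$ has the single crossing property.
\end{enumerate}
A deterministic algorithm finds the largest and the least Nash equilibrium of such a game with $2^{O(n^{3/4}\log^{3/2}n)}$ ordered comparisons. Conversely, finding some Nash equilibrium from ordered comparisons requires in the worst case $2^{\Omega(\sqrt n)}$ of them deterministically, and $2^{\Omega(n^{1/3})}$ with randomization. The lower bounds already hold for one player with a quasisupermodular payoff on a Boolean lattice.
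\end{thm}
\begin{proof}
The equilibria of a game with one player are the maximizers of the payoff. So the lower bounds follow from Theorem \ref{thm:lower}.

For the upper bound, we recall the argument of \cite[Thm.~4.11]{Yu24} that best responses are increasing. Let $t\le t'$, $x\in R_i(t)$ and $x'\in R_i(t')$. If $x\wedge x'\notin R_i(t)$, then Lemma \ref{lm:exchange} \ref{it:shift} gives $u_i(x\vee x',t)>u_i(x',t)$. By single crossing, this inequality also holds at $t'$, a contradiction. Dually, $x\vee x'\in R_i(t')$. Hence $R_i(t)$ has a largest element $r_i(t)$, and $r_i$ is increasing.

To compute $r_i(t)$, write $S_i$ as the lattice of down-sets of $V_i$, and find some $M\in R_i(t)$ by Theorem \ref{thm:upper}. For each $e\in V_i$ in turn, if $e\notin M$, maximize the payoff over the strategies containing $M\cup\{e\}$. Compare the result with $M$, and let it replace $M$ in case of a tie. At the end, $M=r_i(t)$.

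Finally, iterate $r=(r_i)_i$ from the largest element of $S$, as in \cite[Sec.~4.3]{Top98}. The iterates decrease, so they reach a fixed point of $r$ within $n$ rounds. This point is a Nash equilibrium. Every equilibrium $s$ satisfies $s\le r(s)$, so by induction it lies below every iterate. Players with a single strategy can be ignored, so Theorem \ref{thm:upper} is applied $O(n^2)$ times. The least equilibrium is found dually.
\end{proof}

\begin{rk}
The existence theorem \cite[Thm.~4.5]{Yu24} and the theorem on largest equilibria \cite[Thm.~4.9]{Yu24} both cover the one-player games given by the second family of Example \ref{eg:needle}. Under their hypotheses, finding an equilibrium takes $\Omega(2^n)$ payoff evaluations in the worst case, even with randomization.
\end{rk}

\end{document}
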